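\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E_x}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Short proofs for Dynkin ghost games with asymmetry and consolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Ekstr\"om and Wang on preemption
games in which each of two players doubts that the other exists. We keep their
standing assumptions, understood to include optimality of the single-player
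stopping rule. Their {\em verification theorem} is proved for both players at
once, under slightly weaker hypotheses. Their {\em explicit equilibrium}, for
symmetric payoffs and martingale consolation, is obtained without the
verification theorem, belief processes or stochastic integration: once the
consolation is subtracted, it follows from one pathwise inequality.
\end{abstract}

\section{Introduction}

An investor who may or may not have a rival faces a dilemma. Waiting improves
the terms of the investment, but it also gives the rival time to move first.
Stopping games with such \textbf{uncertain competition} are known as ghost
games. Ekstr\"om and Wang \cite{EW} study a version in which the players may
have different payoffs and the loser receives a consolation. They prove a
general verification theorem \cite[Theorem~3.1]{EW}, and deduce from it an
explicit equilibrium when the payoffs are symmetric and the discounted
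consolation is a martingale up to the single-player stopping time
\cite[Theorem~4.2]{EW}.

In this article we prove both theorems from first principles, under the
continuity and martingale assumptions of \cite{EW}. As there, the single-player
stopping rule is taken to be optimal; see Remark~\ref{reading}. We rely on three
observations.
\begin{itemize}
\item[(a)] Given the path of the underlying process, a control is a
{\em distribution function}. The payoff of any randomised strategy can be read
off from it, with no time change of Stieltjes integrals.
\item[(b)] Waiting beyond the single-player stopping time is {\em weakly
dominated}. Hence no candidate value needs to be examined after that time.
\item[(c)] In the symmetric game with martingale consolation, subtracting the
consolation leaves a {\em descending-price auction}. All bids used in
equilibrium earn the same share of the prize, and no bid earns more.
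\end{itemize}
For the verification theorem we retain the classical principle of dominating the
payoff by a supermartingale. By (a) and (b) it reduces to one chain of
inequalities that serves both players. For the explicit equilibrium, (c)
replaces the verification argument altogether.

\subsection{Literature review}

Ghost games originate with De Angelis and Ekstr\"om \cite{DE}, who solve the
symmetric case without consolation by reflecting a belief process at a boundary.
The model, the two theorems and the equilibrium strategies below are those of
\cite{EW}, and the running minimum that defines the strategies goes back to
\cite{DE}. Our contribution concerns only the proofs.

Observations (a) and (b) are elementary, and we claim no novelty for them in
isolation. Controls are viewed as conditional distribution functions in, for
example, the martingale theory of zero-sum games in \cite{DPS}. Christensen and
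Oli\'u \cite[Theorem~2.13]{CO} condition on a player's own randomisation, as we
do, in a verification argument for preemption games with known competition,
continuous controls and no consolation.

The equal-profit distribution behind (c) is familiar from static models of price
competition, see \cite{V} and \cite{JR}. For auctions with an uncertain number
of bidders, which are among the motivations given in \cite{DE} and \cite{EW},
see \cite{HM} and \cite{EL}.

\subsection{Preview}
Section~\ref{sec2} sets up the game and proves (a) and (b). The verification
result is Theorem~\ref{verif} in Section~\ref{sec3}, and the explicit
equilibrium is Theorem~\ref{sym} in Section~\ref{sec4}. Neither of the two
proofs uses the other.

\section{Problem formulation}\label{sec2}

Let $X$ be a continuous strong Markov process on an interval $\I$, started at
$x$. Its augmented right-continuous natural filtration is $(\F_t)_{t\ge0}$, and
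$\F_0$ is trivial by the zero-one law. Fix a discount rate $r\ge0$ and payoff
functions $0\le h_i\le g_i$ on $\I$, $i=1,2$. All discounted quantities are
given the value $0$ at time $\infty$. For $f=g_i,h_i$, let
$V^f(x):=\sup_\rho\E[e^{-r\rho}f(X_\rho)]$, where $\rho$ ranges over stopping
times, and write
\[
G^i_t:=e^{-rt}g_i(X_t),\qquad H^i_t:=e^{-rt}V^{h_i}(X_t),\qquad
Y^i_t:=e^{-rt}V^{g_i}(X_t).
\]
Both $G^i$ and $H^i$ lie between $0$ and $Y^i$. The single-player stopping time
is
\[
\tau_i:=\inf\{t\ge0:Y^i_t=G^i_t\}.
\]

\begin{ass}\label{ass}
For $i=1,2$, the functions $g_i$, $V^{g_i}$, $V^{h_i}$ are continuous, $Y^i$ and
$H^i$ are supermartingales, and $Y^i_{t\wedge\tau_i}$ is a uniformly integrable
martingale with limit $Y^i_{\tau_i}$.
\end{ass}

This assumption is in force throughout. It gives $G^i_{\tau_i}=Y^i_{\tau_i}$ and
\begin{equation}\label{tail}
\E[Y^i_t\one_{\{t<\tau_i\}}]=\E[Y^i_{\tau_i}\one_{\{t<\tau_i<\infty\}}]\to0
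\quad\text{as }t\to\infty.
\end{equation}

\begin{rem}\label{reading}
We have spelled out that the limit of the martingale obeys the convention at
infinity. This says precisely that $\tau_i$ is optimal in the single-player
problem, which \cite[Remark~2.2]{EW} records as part of the setting.
Remark~\ref{needed} shows why it matters.
\end{rem}

Let $\A$ be the set of adapted, right-continuous, non-decreasing processes
$\Gamma$ with values in $[0,1]$ and $\Gamma_{0-}=0$. Let $U_1,U_2$ be uniform on
$(0,1)$, and let $\theta_1,\theta_2$ be Bernoulli with parameters
$p_1,p_2\in(0,1]$, where $p_1\wedge p_2<1$. We call these four variables the
{\em coins}. They are independent of each other and of $X$.

\begin{definition}
For $\Gamma\in\A$ and $u\in[0,1)$, put $\gamma(u):=\inf\{t\ge0:\Gamma_t>u\}$.
The {\em strategy} of Player~$i$ with control $\Gamma$ is the randomised
stopping time $\gamma:=\gamma(U_i)$.
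\end{definition}

Fix controls $\Gamma^1,\Gamma^2$, with strategies $\gamma_1,\gamma_2$. The rival
of Player~$i$ exists when $\theta_i=1$, so it acts at the time $\sigma_i$ equal
to $\gamma_{3-i}$ if $\theta_i=1$ and to $\infty$ otherwise. Ties go to
Player~2. Accordingly, put
\[
I^1_t:=[0,t],\qquad I^2_t:=[0,t),\qquad I^1_\infty=I^2_\infty:=[0,\infty),
\]
so that Player~$i$, planning to stop at $t$, is forestalled exactly when
$\sigma_i\in I^i_t$. The payoff to Player~$i$ from a strategy $\gamma$ is
\begin{equation}\label{J}
J_i(\gamma):=\E\big[G^i_\gamma\one_{\{\sigma_i\notin I^i_\gamma\}}
+H^i_{\sigma_i}\one_{\{\sigma_i\in I^i_\gamma\}}\big].
\end{equation}
In particular, nothing is paid if nobody stops.

\begin{definition}
The pair $(\Gamma^1,\Gamma^2)$ is a {\em Nash equilibrium} if
$J_i(\gamma)\le J_i(\gamma_i)$ for $i=1,2$ and every strategy $\gamma$ of
Player~$i$. Its {\em values} are $J_1(\gamma_1)$ and $J_2(\gamma_2)$.
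\end{definition}

We use optional sampling \cite[Chapter~II, \S3]{RY} in the following forms, for
a non-negative supermartingale $S$ and stopping times $\rho\le\rho'$.
\begin{itemize}
\item If $S$ is right-continuous and $S_\infty:=0$, then
$\E[S_{\rho'}\mid\F_\rho]\le S_\rho$. Equality holds for a right-continuous
uniformly integrable martingale, with $S_\infty$ its limit.
\item If $\rho$ is bounded and $S$ is a.s.\ right-continuous at $\rho$, then
$\E[S_\rho]\le S_0$. (Round $\rho$ up to a dyadic grid and apply Fatou's lemma.)
\end{itemize}
Conditioning on the coins preserves the law of $X$ and turns strategies, as well
as $\sigma_i$, into stopping times. So optional sampling applies to these times
too.

The next two lemmas are observations (a) and (b). Define
\[
w^i_t:=1-p_i\int_{I^i_t}d\Gamma^{3-i}_s,\qquad
A^i_t:=p_i\int_{I^i_t}H^i_s\,d\Gamma^{3-i}_s,\qquad 0\le t\le\infty.
\]
For finite $t$ this means $w^1_t=1-p_1\Gamma^2_t$ and
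$w^2_t=1-p_2\Gamma^1_{t-}$.

\begin{lem}\label{law}
Given $X$, the law of $\gamma_i$ on $[0,\infty)$ is $d\Gamma^i$. For any
strategy $\gamma$ of Player~$i$,
\[
\mathbb P_x(\sigma_i\notin I^i_\gamma\mid X,U_i)=w^i_\gamma
\qquad\text{and}\qquad
J_i(\gamma)=\E[w^i_\gamma G^i_\gamma+A^i_\gamma].
\]
\end{lem}

\begin{proof}
The first claim holds because
$\{U_i<\Gamma^i_t\}\subseteq\{\gamma_i\le t\}\subseteq\{U_i\le\Gamma^i_t\}$.
Hence, given $(X,U_i)$, the time $\gamma$ is a constant and $\sigma_i$ has law
$p_i\,d\Gamma^{3-i}$ on $[0,\infty)$. Both formulas follow by integrating
against this law.
\end{proof}

Note that $\gamma\wedge\tau_i$ is a strategy whenever $\gamma$ is: set the
control to $1$ from $\tau_i$ on.

\begin{lem}\label{dom}
For any strategy $\gamma$ of Player~$i$, we have
$J_i(\gamma)\le J_i(\gamma\wedge\tau_i)$.
\end{lem}

\begin{proof}
The two rewards in \eqref{J} agree off the event
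$D:=\{\tau_i<\gamma,\ \sigma_i\notin I^i_{\tau_i}\}$. On $D$ we have
$\tau_i\le\gamma\wedge\sigma_i$, the strategy $\gamma$ earns at most
$Y^i_{\gamma\wedge\sigma_i}$, and $\gamma\wedge\tau_i$ earns
$G^i_{\tau_i}=Y^i_{\tau_i}$. Given the coins, $D\in\F_{\tau_i}$, so optional
sampling of $Y^i$ gives the claim.
\end{proof}

\section{A verification theorem}\label{sec3}

Define the beliefs $\Pi^i_t:=p_i(1-\Gamma^{3-i}_t)/(1-p_i\Gamma^{3-i}_t)$ if
$p_i<1$, and $\Pi^i_t:=1$ if $p_i=1$. Given candidate values $u_1$ and $u_2$,
put
\[
N^1_t:=e^{-rt}u_1(X_t,\Pi^1_t,\Pi^2_t),\qquad
N^2_t:=e^{-rt}u_2(X_t,\Pi^1_{t-},\Pi^2_{t-}),\qquad
M^i:=w^iN^i+A^i.
\]
Then $M^1$ and $M^2$ are the processes of the same name in \cite{EW}. By our
convention, $M^i_\infty=A^i_\infty$.

\begin{theorem}\label{verif}
Let Assumption~\ref{ass} hold. For $i=1,2$, let
$u_i:\I\times[0,1]^2\to[0,\infty)$ be continuous with $u_i\le V^{g_i}$, and let
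$\Gamma^i\in\A$ satisfy $\Gamma^i_{\tau_i}=1$ on $\{\tau_i<\infty\}$. Suppose
that, for $i=1,2$,
\begin{itemize}
\item[(i)] $(M^i_t)_{0\le t<\infty}$ is a supermartingale, and
$(M^i_{t\wedge\gamma_i(u)})_{0\le t<\infty}$ is a martingale for each
$u\in[0,1)$;
\item[(i')] $M^2$ is a.s.\ continuous on $[0,\tau_2]\cap[0,\infty)$;
\item[(ii)] $N^i\ge G^i$ on $[0,\tau_i]$, a.s.;
\item[(iii)] $d\Gamma^i$ is a.s.\ carried by $\{t:N^i_t=G^i_t\}$.
\end{itemize}
Then $(\Gamma^1,\Gamma^2)$ is a Nash equilibrium with values
\[
M^1_0=(1-p_1\Gamma^2_0)u_1(x,\Pi^1_0,\Pi^2_0)+p_1\Gamma^2_0V^{h_1}(x),
\qquad M^2_0=u_2(x,p_1,p_2).
\]
\end{theorem}

\begin{proof}
Fix $i$ and drop it from $G,Y,N,M,w,A,\tau$. The hypothesis on $\Gamma^i$ gives
$\gamma_i\le\tau$. By Lemmas~\ref{law} and~\ref{dom}, it suffices to show that
\begin{equation}\label{chain}
\E[w_\gamma G_\gamma+A_\gamma]\le\E[M_\gamma]\le M_0
\end{equation}
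for all strategies $\gamma\le\tau$, with equalities for $\gamma=\gamma_i$.

The first inequality follows from (ii). It is an equality for $\gamma_i$ by
(iii), since $\gamma_i$ has conditional law $d\Gamma^i$.

The second inequality is trivial if $V^{g_i}(x)=g_i(x)$, so let $\tau>0$. For
$i=1$, the process $M$ is right-continuous, and we put $\rho_n:=n$. For $i=2$,
put
\[
\rho_n:=n\wedge\inf\{t\ge0:(V^{g_2}-g_2)(X_t)\le1/n\},
\]
so that $\rho_n<\tau$ and $\rho_n\uparrow\tau$, and recall (i'). In both cases
$M$ is right-continuous at $\gamma\wedge\rho_n$, and
$M_\gamma\le\liminf_nM_{\gamma\wedge\rho_n}$; on $\{\gamma=\infty\}$ this holds
because $M\ge A$. Optional sampling and Fatou's lemma give
$\E[M_\gamma]\le M_0$.

Finally, $0\le wN\le Y$ and $A$ is non-decreasing, so
\[
M_{t\wedge\gamma_i}\le M_{\gamma_i}+Y_t\one_{\{t<\gamma_i\}}.
\]
The left side has mean $M_0$, by (i) and conditioning on $U_i$. Letting
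$t\to\infty$ and using \eqref{tail}, we get $M_0\le\E[M_{\gamma_i}]$.
\end{proof}

\begin{rem}
Theorem~\ref{verif} contains \cite[Theorem~3.1]{EW}. That result assumes in
addition that (ii) holds after $\tau_i$, that $M^2$ is continuous on
$(\tau_2,\infty)$, and that $M^2_{\tau_2+}\le M^2_{\tau_2}$.
\end{rem}

\begin{rem}
The two passages to the limit above are also needed in the argument of
\cite{EW}, where they are left implicit. In particular, a downward jump does not
by itself justify optional sampling. If $T$ is standard exponential, then
$1+t\wedge T-\one_{\{t>T\}}$ is a non-negative martingale in its own filtration,
starts at $1$, and is continuous except for a downward jump just after $T$. Yet
its mean at $T$ is $2$.
\end{rem}

\section{Symmetric games with consolation}\label{sec4}

Now let $g_1=g_2=g$ and $h_1=h_2=h$, and drop the index from $G,H,Y,\tau$.
Define
\[
b:=\frac{V^g-g}{V^g-(g\wedge V^h)}\quad\text{on }\{V^g>g\},
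\qquad b:=0\quad\text{on }\{V^g=g\}.
\]
This is the boundary of \cite{EW}. It takes values in $[0,1]$, is continuous on
$\{V^g>g\}$, and satisfies
\begin{equation}\label{price}
(g-V^h)^+=(1-b)(V^g-V^h).
\end{equation}

The idea of the proof is as follows. Since the loser also receives $H$, the
contested prize is $Y-H$. By \eqref{price}, a player who stops when $G\ge H$
gives up the fraction $b(X)$ of this prize, so $b(X)$ acts as the price in a
descending auction. If a bid $z$ wins with probability $(1-q)/(1-z)$, then it
earns the share $1-q$, whatever the value of $z$. The controls below produce
exactly these winning probabilities.

\begin{theorem}\label{sym}
Let Assumption~\ref{ass} hold, with $g_1=g_2=g$ and $h_1=h_2=h$. Suppose that
$p_1\le p_2$ and that $H_{t\wedge\tau}$ is a martingale. Put
$Z_t:=p_1\wedge\inf_{0\le s\le t}b(X_s)$ and
\[
\Gamma^2_t:=\frac{p_1-Z_t}{p_1(1-Z_t)},\qquad
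\Gamma^1_t:=\begin{cases}
\dfrac{p_1(1-Z_0)}{p_2(1-p_1)}\,(\Gamma^2_t-\Gamma^2_0)&t<\tau,\\[2mm]
1&t\ge\tau.
\end{cases}
\]
Then $(\Gamma^1,\Gamma^2)$ is a Nash equilibrium with values
\[
v_1=(1-p_1)V^g(x)+p_1V^h(x),\qquad v_2=\max\{v_1,g(x)\}.
\]
\end{theorem}

\begin{proof}
Put $q_1:=p_1$ and $q_2:=Z_0=p_1\wedge b(x)$; both are less than $1$. The
process $Z$ is non-increasing, continuous on $[0,\tau)$, and zero from $\tau$
on. Thus both controls equal $1$ from $\tau$ on, and before $\tau$ they satisfy
$p_i\Gamma^{3-i}=(q_i-Z)/(1-Z)\in[0,p_i]$. So they belong to $\A$. As $\Gamma^1$
has no jumps on $[0,\tau)$,
\begin{equation}\label{w}
w^i_t=\frac{1-q_i}{1-Z_t},\qquad 0\le t<\tau,\quad i=1,2.
\end{equation}
We claim that
\begin{equation}\label{key}
w^i_t(G_t-H_t)\le(1-q_i)(Y_t-H_t)\quad\text{for }0\le t\le\tau,
\quad\text{with equality a.s.\ at }t=\gamma_i.
\end{equation}

For $t<\tau$ the inequality follows from \eqref{price}, \eqref{w} and
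$Z_t\le b(X_t)$. It is an equality when $b(X_t)=Z_t$, since then $b(X_t)<1$ and
so $G_t\ge H_t$. A running minimum moves only when it is attained, so on
$[0,\tau)$ the measure $d\Gamma^i$ is carried by such times. (An atom at $0$
requires $b(x)<p_1$, and then $b(x)=Z_0$.) By Lemma~\ref{law}, equality holds at
$\gamma_i$ on $\{\gamma_i<\tau\}$.

At $t=\tau$, where $G_\tau=Y_\tau$, equality always holds. If $\tau=\infty$,
both sides vanish. Otherwise, if $i=1$ or $\tau=0$, then $w^i_\tau=1-q_i$. In
the remaining case, let $t\uparrow\tau$ and use left-continuity of $w^2$. The
inequality persists in the limit, and \eqref{w} gives $w^2_\tau\ge1-q_2$, which
is the reverse inequality. Since $\gamma_i\le\tau$, this proves \eqref{key}.

As $0\le H\le Y$, the martingale $H_{t\wedge\tau}$ is uniformly integrable with
limit $H_\tau$. For a strategy $\gamma\le\tau$ of Player~$i$, we therefore get
from \eqref{J}, Lemma~\ref{law}, \eqref{key} and optional sampling that
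\begin{align*}
J_i(\gamma)&=\E[H_{\gamma\wedge\sigma_i}]
 +\E\big[(G_\gamma-H_\gamma)\one_{\{\sigma_i\notin I^i_\gamma\}}\big]\\
&=V^h(x)+\E[w^i_\gamma(G_\gamma-H_\gamma)]\\
&\le V^h(x)+(1-q_i)\big(V^g(x)-V^h(x)\big),
\end{align*}
with equality for $\gamma=\gamma_i$. By Lemma~\ref{dom}, the pair is a Nash
equilibrium. The last line equals $v_1$ for $i=1$, and by \eqref{price} it
equals $v_2$ for $i=2$.
\end{proof}

\begin{rem}
Theorem~\ref{sym} is \cite[Theorem~4.2]{EW}. The proof there evaluates candidate
value functions along the belief process, computes $M^1$ and $M^2$ before and
after $\tau$, and finds the sign of the jump of $M^2$. It then uses the
supermartingale property of processes of the form
$(1-\Gamma)H+\int H\,d\Gamma$ and invokes the verification theorem. Here these
steps are replaced by \eqref{key}, the counterpart of conditions (ii) and (iii),
and optional sampling is applied only to the given processes $Y$ and $H$.
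\end{rem}

\begin{rem}\label{needed}
The optimality of $\tau_i$ in Remark~\ref{reading} cannot simply be dropped.
Take $X_t=x+t$ on $[0,\infty)$, $r=0$, $g(y)=1-e^{-y}$ and $h=0$. Then $Y_t=1$
for finite $t$, and $\tau=\infty$. The choice $u_i\equiv1$, $\Gamma^i\equiv0$
meets the other conditions of Theorem~\ref{verif} but pays nothing. In
Theorem~\ref{sym} with $p_1<p_2$, Player~1 has a positive probability of never
stopping, and so earns less than the amount $1-p_1$ obtained by stopping at a
large fixed time.

Theorem~\ref{verif} does hold without optimality if one reads
$\Gamma^i_{\tau_i}=1$ as requiring also $\lim_{t\to\infty}\Gamma^i_t=1$ on
$\{\tau_i=\infty\}$. Then $\gamma_i<\infty$ a.s., so uniform integrability alone
gives $\E[Y^i_t\one_{\{t<\gamma_i\}}]\to0$. This was the only use of
\eqref{tail} in the proof.
\end{rem}

\end{document}
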